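\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1\/}: }{\hfill$\blacksquare$\par\medskip}

\def\S{\Sigma}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\x{{\mathbf x}}
\def\d{{\mathbf d}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\LL{\log\log T}
\def\LLL{\log\log\log T}

\begin{document}

\title{On the Redundancy of a Self-Synchronizing Periodic-Finite-Type Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic-finite-type shift (PFT) with period $T$ can be described by forbidding some words of length $\ell$ at every $T$-th position. We call the description self-synchronizing if each sequence of the shift determines those positions, and we ask how much entropy this costs. For $\ell=T$, this is the classical problem of circular codes, and the cost is about $\log T$ per block of $T$ symbols. For a fixed alphabet and $T\to\infty$, we determine the least cost up to a factor $1+o(1)$, uniformly over all $\ell\geq T$. For $\ell=2T$, it is $\LL-\LLL+O(1)$.
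\end{abstract}

\section{Introduction\label{intro}}

A shift of finite type (SFT) is specified by a finite list of words that may not occur anywhere in a sequence, and much of constrained coding rests on such shifts \cite{ML}. In the periodic-finite-type shifts (PFT's) of Moision and Siegel \cite{MS}, \cite{BCMS}, the words are excluded only on a periodic set of positions. Manada and Kashyap \cite{MK1}, \cite{MK2} studied what the period $T$ does to the shift. They compared the SFT that forbids a list everywhere with the PFT that forbids it at every $T$-th position. They also showed that the least period of a periodic sequence in a PFT can be far smaller, or far larger, than the least period of a description.

We ask what it costs to make $T$ visible in the sequences. A sequence belongs to a PFT when \emph{at least one} of the $T$ alignments of the periodic grid avoids the forbidden words. We call the description \emph{self-synchronizing} if no sequence has more than one such alignment, so that a receiver can recover the grid from the constraint alone. Let $R(\ell,T)$ be the least entropy lost per block of $T$ symbols by a self-synchronizing PFT over $q$ symbols whose forbidden words have length $\ell$.

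When $\ell=T$, the allowed words form a circular code, or a code with bounded synchronization delay. The counting bound of Golomb, Gordon and Welch \cite{GGW} and the construction of Golomb and Gordon \cite{GG} give $R(T,T)=\log T+o(1)$. The prefix-synchronized codes of Gilbert \cite{Gil}, \cite{GO}, which place a marker in each block, come within a constant of this. Kashyap and Neuhoff \cite{KN} let the markers vary periodically in order to convey timing as well. We know of no work on $R(\ell,T)$ for $\ell>T$, where the constrained windows overlap.

The overlap changes the answer considerably. For fixed $q$ and $T\to\infty$, we prove that, uniformly in $m$ and $s$,
\begin{align}
R(T+s,T)&\sim q^{-s}\log T+\LL &&(0\leq s\leq T),\label{first}\\
R(mT+s,T)&\sim\max\Big\{\frac{\LL}{m},\ \frac{\LL-s\log q}{m-1}\Big\}&&(m\geq2,\ 1\leq s\leq T).\label{second}
\end{align}
So each symbol added to the forbidden words divides the redundancy by about $q$, until it reaches the order of $\LL$. We also find lower-order terms. For $s=\lfloor T^\alpha\rfloor$ with $0<\alpha<1$ fixed, $R(T+s,T)=\LL+\log(1-\alpha)+o(1)$, whereas $R(2T,T)=\LL-\LLL+O(1)$. Throughout, it is the length of the forbidden words that is restricted, and not the number of symbols that the receiver reads.

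Section~\ref{background} collects the definitions and some facts about markers. Section~\ref{short} treats $T\leq\ell\leq2T$ and proves a sharper form of (\ref{first}). Section~\ref{long} proves (\ref{second}), and shows that an SFT with forbidden words of the same length cannot match these rates.

\section{Basic Background on PFT's and Synchronization\label{background}}

We fix the alphabet $\S=\{0,1,\ldots,q-1\}$, $q\geq2$. Logarithms are natural, implied constants depend only on $q$, and $T$ is assumed to be large in terms of $q$. We set
$$\Lambda=\frac{\log T}{\LL}.$$
Positions in a word are numbered from $0$, and $\sigma$ is the shift map, $(\sigma\x)_i=x_{i+1}$.

For $\cF\subseteq\S^\ell$, let $\cZ$ be the set of $\x\in\S^\Z$ in which no word of $\cF$ starts at a multiple of $T$. A residue $r$ modulo $T$ is a \emph{phase} of $\x$ if $\sigma^r(\x)\in\cZ$. The sequences that have a phase form the PFT $\cX$ with period $T$ and forbidden list $(\cF,\emptyset,\ldots,\emptyset)$. Every PFT can be put in this form \cite{MK1}. The \emph{blocks} of a sequence in $\cZ$ are its subwords of length $T$ starting at multiples of $T$, and its \emph{windows} are its subwords of length $\ell$ starting there.

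We say that $\cF$ is \emph{self-synchronizing} if no sequence has two phases. Its \emph{redundancy} is
$$R(\cF)=T(\log q-h(\cX)),$$
where $h$ is entropy and $R(\cF)=\infty$ if $\cX$ is empty. Note that $Th(\cX)$ is the entropy of $\cZ$ under $\sigma^T$. For $\ell\geq T$, we let $R(\ell,T)$ be the least redundancy of a self-synchronizing $\cF\subseteq\S^\ell$. Replacing the words of $\cF$ by all their one-symbol extensions to the right leaves $\cZ$ unchanged. Hence, $R(\ell,T)$ is non-increasing in $\ell$. It is finite, as one sees by allowing only the block $10^{T-1}$.

\begin{remark}\label{period_rem}
If $\cF$ is self-synchronizing, then every period $p$ of a periodic sequence in $\cX$ is a multiple of $T$, because $r+p$ is a phase whenever $r$ is. By compactness, the phase can be read from a bounded subword. So $\cX$ is $T$-periodic in the sense of \cite{MMTW}, and is also an SFT, though possibly with forbidden words much longer than $\ell$.
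\end{remark}

Entropies will be bounded below by McMillan's counting argument. If $\cC$ is a finite, uniquely decipherable set of words whose bi-infinite concatenations all lie in $\cX$, then
\begin{equation}\label{kraft}
\sum_{f\in\cC}e^{-\beta|f|}\geq1\quad\Longrightarrow\quad h(\cX)\geq\beta.
\end{equation}
Indeed, if $h(\cX)<\beta$, then the $n$-th power of the sum tends to $0$.

Following Gilbert \cite{Gil}, we use a long run as a marker. Put
$$a=\lceil\log_q(T\log T)\rceil,\qquad b=\lfloor a/3\rfloor,\qquad \varepsilon=Tq^{-a}+2q^{-b}=O(1/\log T).$$
Consider a word that neither begins nor ends with $0^b$. It is \emph{clean} if it does not contain $0^a$. It is \emph{$D$-marked} if it contains $0^a$ exactly once, starting at one of the positions $1,\ldots,D$.

\begin{lemma}\label{marker_lem}
(a) Among the words of any given length at most $T$, the clean ones form a fraction at least $1-\varepsilon$.

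(b) If $1\leq D\leq T/4$, then among the words of any given length in $[T/2,T]$, the $D$-marked ones form a fraction at least $(1-\varepsilon)Dq^{-a-2}$.

(c) Let $\x=\cdots u_0y_0u_1y_1\cdots$, where each $u_i$ is clean, and each $y_i$ has length at least $T/2$ and is clean or marked. Then every occurrence of $0^a$ in $\x$ lies inside a marked $y_i$.
\end{lemma}
\begin{pf}
Part (a) is a union bound. For (b), condition on $10^a1$ starting at position $p-1$, where $1\leq p\leq D$, and apply the same union bound. For (c), an occurrence that lies in no single factor is too short to contain a whole $y_i$. It therefore consists of at most three parts, each a prefix or a suffix of a factor. Each part is shorter than $b$, which contradicts $3b\leq a$.
\end{pf}

\section{Influence of the Overlap on the Redundancy\label{short}}

Let $\ell=T+s$ with $0\leq s\leq T$, so that consecutive windows share $s$ symbols. Put
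$$Q=q^s,\qquad \tau=\log\frac{T}{\max\{s,1\}}.$$
One formula describes this whole range.

\begin{theorem}\label{main_thm}
There is a constant $C=C(q)$ such that, for all large $T$ and all $0\leq s\leq T$, the number $\lambda>0$ defined by
$$R(T+s,T)=\log\big(Q(e^{\lambda/Q}-1)\big)$$
satisfies $|\lambda-\tau|\leq C\Lambda$ and $\lambda\geq\Lambda/C$.
\end{theorem}

The lower bounds rest on three lemmas. The first will be used again in Section~\ref{long}, so we state it for general $\ell$. It uses the fact that a walk in an acyclic graph is determined by its vertex set, which Bressaud and Quas \cite{BQ} used to find short periodic orbits in SFT's.

\begin{lemma}\label{trace_lem}
Let $\cF\subseteq\S^\ell$ be self-synchronizing, let $P$ be a positive multiple of $T$, and let $N\geq\max\{P,\ell-T\}$ be an integer. Then
$$(P/T)R(\cF)+(N-P)\log q\geq\log\Lambda-O(1).$$
\end{lemma}
\begin{pf}
Define a graph on the $n=q^N$ words of length $N$. There is an edge $u\to v$ if some word of length $N+P$ has prefix $u$, has suffix $v$, and has no word of $\cF$ starting at $0,T,\ldots,P-T$. Bi-infinite walks correspond bijectively to the sequences of $\cZ$, with one step corresponding to $\sigma^P$. The adjacency matrix $A$ thus has spectral radius $\rho=q^Pe^{-(P/T)R(\cF)}$, and we must show that $n/\rho$ is at least a constant times $\Lambda$.

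The trace of $A^j$ counts the sequences of period $jP$ in $\cZ$. The images of this set under $\sigma^0,\ldots,\sigma^{T-1}$ are disjoint, so $\mathrm{tr}(A^j)\leq q^{jP}/T\leq n^j/T$.

By submultiplicativity, there are at least $\rho^k$ walks $v_1,\ldots,v_k$. At most $n^k/k!$ of them have a vertex set that induces an acyclic subgraph. For any other, there are distinct indices $i_1,\ldots,i_j$ such that $v_{i_1}\to\cdots\to v_{i_j}\to v_{i_1}$. There are at most $e\cdot k!$ lists of indices, and each accounts for at most $\mathrm{tr}(A^j)n^{k-j}\leq n^k/T$ walks. Hence,
$$(\rho/n)^k\leq 1/k!+e\cdot k!/T.$$
Take the largest $k$ with $e(k!)^2\leq T$, so that $k\sim\Lambda/2$. Then $(\rho/n)^k\leq2/k!\leq(e/k)^k$, and $n/\rho\geq k/e$.
\end{pf}

Now let $\cF\subseteq\S^{T+s}$. We call the words of $\S^s$ \emph{states}. For states $u,v$, let $w(u,v)$ be the fraction of words $y\in\S^{T-s}$ with $uyv\notin\cF$. If $\rho$ is the spectral radius of the matrix $w$, then $e^{Th(\cX)}=q^{T-s}\rho$, and so
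\begin{equation}\label{rho}
R(\cF)=\log(Q/\rho).
\end{equation}
The \emph{weight} of a walk is the product of $w$ over its edges. A \emph{cycle} is a closed walk with distinct vertices, possibly a loop.

The next lemma shows that self-synchronization leaves room for few heavy cycles. The idea is to plant cycles at many different phases of one random sequence, but so sparsely that a single window hardly detects them. We use two standard facts. Shearer's inequality \cite{CGFS} gives $\E_S H(Y_S)\geq\eta H(Y)$ for a discrete random vector $Y$, if the random set $S$ contains each coordinate with probability $\eta$. Pinsker's inequality \cite{CT} says that two laws with relative entropy $\Delta$ are at total variation distance at most $\sqrt{\Delta/2}$.

\begin{lemma}\label{plant_lem}
Let $\cF\subseteq\S^{T+s}$ be self-synchronizing, with $s\geq1$ and $n=\lfloor T/s\rfloor\geq3$. Let $\Gamma$ be a family of vertex-disjoint cycles, each with $k$ vertices and weight at least $1/n$. Then
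$$\sum_{\gamma\in\Gamma}w(\gamma)\leq\frac{4kQ\log n}{n}.$$
\end{lemma}
\begin{pf}
Write each $\gamma\in\Gamma$ as $(\gamma_i)_{i\in\Z/k\Z}$. Put $\Gamma_i=\{\gamma_i:\gamma\in\Gamma\}$ and $\eta=1/(2k\log n)$.

We build a random sequence $\x$ of period $kT$. For $i\in\Z/k\Z$ and $0\leq j<n$, \emph{cell} $(i,j)$ is the subword of length $s$ starting at $iT+js$. Choose independent labels $\xi_0,\ldots,\xi_{n-1}$, each equal to any given $\gamma\in\Gamma$ with probability $\eta/Q$, and to a blank $*$ otherwise. Given the labels, fill in the cells independently. If $\xi_j=\gamma$, then cell $(i,j)$ is $\gamma_i$. If $\xi_j=*$, then it is $v$ with probability
$$\frac{1-\eta\,\mathbf 1[v\in\Gamma_i]}{Q-\eta|\Gamma|}.$$
Symbols outside the cells are uniform and independent of everything else.

For each $i$, the joint law of cell $(i,j)$ and $\xi_j$ can also be generated in the opposite order. First choose the cell uniformly. Then \emph{reveal} it with probability $\eta$. Finally, set $\xi_j=\gamma$ if the cell is revealed and equals $\gamma_i$, and set $\xi_j=*$ if there is no such $\gamma$.

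Fix $j$ and $\gamma$, and condition on $\xi_j=\gamma$. Let $\xi'$ be the list of the other labels, and let $y_i$ be the word between cells $(i,j)$ and $(i+1,j)$. For each $j'\neq j$, this word contains exactly one cell with second index $j'$. Hence, $y_i$ is uniform on $\S^{T-s}$, and the event $E_i=\{\gamma_iy_i\gamma_{i+1}\notin\cF\}$ has probability $w_i=w(\gamma_i,\gamma_{i+1})$. The events $E_i$ are conditionally independent given $\xi'$.

The function $g_i=\Pr(E_i\mid\xi')/w_i$ is the density of the law of $\xi'$ given $E_i$, with respect to the law of $\xi'$. Given $E_i$, the word $y_i$ has relative entropy $\log(1/w_i)$ with respect to the uniform law. We can generate $\xi'$ by revealing each cell of $y_i$ independently with probability $\eta$ and applying a fixed function to what is revealed. By Shearer's inequality and data processing, the two laws of $\xi'$ therefore have relative entropy at most $\eta\log(1/w_i)$. Pinsker's inequality and Cauchy--Schwarz give
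$$\sum_i\E(1-g_i)^+\leq\sum_i\sqrt{\tfrac12\eta\log(1/w_i)}\leq\sqrt{\tfrac12k\eta\log n}=\tfrac12.$$
As $\prod_ig_i\geq1-\sum_i(1-g_i)^+$, all the $E_i$ hold with probability $w(\gamma)\,\E\prod_ig_i\geq w(\gamma)/2$.

Thus, the event that $\xi_j=\gamma$ and $js$ is a phase of $\x$ has probability at least $\eta w(\gamma)/(2Q)$. Since $\cF$ is self-synchronizing, these events are disjoint for distinct pairs $(j,\gamma)$. Their probabilities sum to at most $1$, which is the desired inequality.
\end{pf}

The third lemma converts a bound on the weights of short cycles into a bound on the spectral radius.

\begin{lemma}\label{girth_lem}
Let $w$ be a $Q\times Q$ matrix with entries in $[0,1]$ and spectral radius $\rho>0$. Let $L>0$, let $M\geq eL$ and $J\geq2$ be integers, and let $\psi\geq1$ be a function on the vertices, with mean $\bar\psi$. Suppose that $w(\gamma)\leq e^{-L}\prod_{v\in\gamma}\psi(v)$ for each cycle $\gamma$ with at most $2M$ vertices. Then
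$$\bar\psi\,Q\log(1+1/\rho)\geq(1-1/J)L-J\log(M+1)-\log2.$$
\end{lemma}
\begin{pf}
Give the edge $(u,v)$ the \emph{cost} $\log(\psi(u)/w(u,v))\in[0,\infty]$. A closed walk with between $1$ and $2M$ edges contains a cycle, and so costs at least $L$. Put $L'=(1-1/J)L$. A \emph{segment} is a walk with between $1$ and $M$ vertices and cost at most $L'$. The vertices of a segment are distinct.

We claim that at most $B=(M+1)^J$ segments have a given vertex set. Cut a segment greedily, from the left, into maximal \emph{pieces} of cost less than $L/J$. Each piece but the last, together with the next edge, costs at least $L/J$. So there are at most $J$ pieces, and at most $B$ possibilities for the list $c_1,c_2,\ldots$ of their last vertices.

Suppose that two segments have the same vertex set and the same list. If $v$ is in piece $i$ of one and in a later piece of the other, we can go from $v$ to $c_i$ in the former and return to $v$ in the latter. This closed walk costs less than $L/J+L'=L$, which is impossible. So corresponding pieces have the same vertices. If they put two vertices in opposite orders, we get a closed walk of cost less than $2L/J\leq L$. Hence, the segments coincide, and the claim follows.

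Put $z=1/\rho$ and $\nu=\bar\psi Q\log(1+z)$. For a set $S$ of vertices, let $\pi(S)=\prod_{v\in S}z\psi(v)$. For $\theta\geq1$, Bernoulli's inequality gives
$$\sum_S\theta^{|S|}\pi(S)=\prod_v(1+\theta z\psi(v))\leq e^{\theta\nu}.$$
In particular, $\sum_S\pi(S)\leq e^\nu$ and $\sum_{|S|=M}\pi(S)\leq e^{e\nu-M}$.

Assign to a walk with $N$ vertices the value $z^N$ times its weight. The sum of the values of all walks diverges, since the entries of $w^{N-1}$ sum to at least $\rho^{N-1}$. Now cut each walk greedily into maximal segments. Consider a segment other than the last, with vertex set $S$, together with the edge that follows it. It contributes a factor at most $\pi(S)e^{-L'}$ to the value if $|S|<M$, and at most $\pi(S)$ if $|S|=M$. The sum of all values is therefore at most a finite multiple of $\sum_{i\geq0}G^i$, where
$$G=B\big(e^{\nu-L'}+e^{e\nu-M}\big).$$
It follows that $G\geq1$. If $\nu\geq L'$, we are done. Otherwise $e\nu-M\leq\nu-L'$, because $M\geq eL'$. Then $2Be^{\nu-L'}\geq1$, as required.
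\end{pf}

With these lemmas in hand, we turn to the theorem.

\begin{pf}[Proof of Theorem~\ref{main_thm}]
We establish three claims.\\
\emph{Claim 1\/}: $\lambda\geq\tau-O(\Lambda)$.\\
\emph{Claim 2\/}: $\Lambda=O(\lambda)$.\\
\emph{Claim 3\/}: $\lambda\leq\tau+O(\Lambda)$.

\medskip\noindent\underline{\emph{Proof of Claim 1\/}}:
Take an optimal $\cF$. By (\ref{rho}), $\lambda=Q\log(1+1/\rho)$. If $s=0$, then $\cZ$ has $\rho q^T$ sequences of period $T$, so $\rho\leq1/T$ and $\lambda\geq\tau$. Let $s\geq1$ and $n=\lfloor T/s\rfloor$. As $\tau\leq\log(2n)$, we may assume that $n$ is large. Define $M$ and $L$ by
$$M=\lceil3\log n\rceil,\qquad e^L=\frac{n}{32M^3\log^2n}.$$

List the cycles with at most $2M$ vertices and weight at least $1/n$, in non-increasing order of weight. Go through the list, keeping each cycle that is vertex-disjoint from those already kept. Let $\phi(v)$ be the weight of the kept cycle through $v$, or $0$ if there is none. By Lemma~\ref{plant_lem}, the mean of $\phi$ is at most
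$$\sum_{k=1}^{2M}\frac{4k^2\log n}{n}\leq\frac{32M^3\log n}{n}.$$
So $\psi=1+e^L\phi$ has mean at most $1+1/\log n$.

A listed cycle $\gamma$ has a vertex $v$ with $w(\gamma)\leq\phi(v)\leq e^{-L}\psi(v)$. Any other cycle with at most $2M$ vertices has weight less than $1/n\leq e^{-L}$. Lemma~\ref{girth_lem}, with $J=\lceil\sqrt{\log n}\,\rceil$, now gives
$$\lambda\geq\log n-O(\sqrt{\log n}\,\log\log n)\geq\tau-O(\Lambda).$$

\noindent\underline{\emph{Proof of Claim 2\/}}:
If $s\leq\sqrt T$, this follows from Claim 1. Otherwise $Q\geq\Lambda$. Lemma~\ref{trace_lem}, with $P=N=T$, shows that $e^{R(T+s,T)}$ is at least a constant times $\Lambda$. The same is then true of $\lambda=Q\log(1+e^{R(T+s,T)}/Q)$.

\medskip\noindent\underline{\emph{Proof of Claim 3\/}}:
Suppose first that $s\leq T/2$. In the construction below, the states must increase from block to block until a marker is sent, so markers are unavoidable but can be rare. A marker fixes the phase to within $D$ positions. The next few states fix the rest of it, one digit at a time.

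Let $K_0\sim\Lambda$ be the least positive integer with $K_0^{K_0}\geq T$, and put $K=K_0+\lceil\tau\rceil$. Let $d$ be the largest integer with $4K^d\leq s$ if $s\geq4K$, and let $d=0$ otherwise. Put $D=K^d$. Then $d<K_0$, $D\leq T/4$, and $\max\{s,1\}<4KD$.

If $d\geq1$, let $\mu=01^{c-1}$, where $c$ is the least integer with $q^c\geq16D$. We have $2\leq c\leq D$, and distinct occurrences of $\mu$ cannot overlap. Write the integers in $[0,D)$ with $d$ digits in base $K$, digit $0$ being the least significant. For $0\leq i<d$, let $P_i$ consist of those whose only zero digit is digit $i$. Then $|P_i|=(K-1)^{d-1}$ lies between $D/(eK)$ and $D/K$. Let $S_i$ be the set of clean states whose prefix of length $4D$ contains $\mu$ exactly once, at a position $D+p$ with $p\in P_i$. These sets are disjoint.

Condition a uniform state on having $\mu$ at a given position $D+p$. A second occurrence in the prefix has probability at most $4Dq^{-c}\leq1/4$. Since $\mu$ has only one zero, the state is unclean with probability at most $q\varepsilon\leq1/4$. Therefore,
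\begin{equation}\label{Si}
\frac{1}{32eqK}\leq\frac{|S_i|}{Q}\leq\frac{1}{16K}\qquad(0\leq i<d).
\end{equation}

For any $d\geq0$, let $S_d$ consist of all the remaining clean states, ordered lexicographically. Let $\cF$ contain every word $uyv$, with $u,v\in\S^s$ and $y\in\S^{T-s}$, except those of the following kinds:
\begin{itemize}
\item $u,v\in S_d$, $u<v$, and $y$ is clean;
\item $u\in S_d$, $v\in S_0$, and $y$ is $D$-marked;
\item $u\in S_i$ and $v\in S_{i+1}$ for some $0\leq i<d$, and $y$ is clean.
\end{itemize}

To see that $\cF$ is self-synchronizing, let $\x$ and $\sigma^j(\x)$ lie in $\cZ$. The states of $\x$ cannot increase forever, so $\x$ has a marked block. By Lemma~\ref{marker_lem}(c), its run $0^a$ also lies in a marked block of $\sigma^j(\x)$. After shifting $\x$ and changing $j$ by multiples of $T$, we may assume that both blocks start at $0$. Then $|j|<D$.

For $0\leq i<d$, both sequences have a state of $S_i$ starting at $(i+1)T$. The state of $\x$ has $\mu$ at some position $D+p$ with $p\in P_i$. That of $\sigma^j(\x)$ then has $\mu$ at position $D+p-j\in(0,3D)$, inside its prefix of length $4D$. Hence, $p-j\in P_i$. If $K^i$ divides $j$, then $p$ and $p-j$ agree in the digits below $i$. They also agree in digit $i$, so $K^{i+1}$ divides $j$. By induction, $D$ divides $j$, and thus $j=0$.

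We next bound the redundancy. Let $\kappa$ and $t$ be the fractions of clean and of $D$-marked words in $\S^{T-s}$. Cutting the sequences of $\cZ$ after each marked block gives a finite prefix code $\cC$, whose words can be concatenated freely. The states in such a word are one from each of $S_0,\ldots,S_{d-1}$, followed by a non-empty increasing sequence from $S_d$. So, if $e^{-\beta T}=zq^{s-T}$, then
\begin{equation}\label{gf}
\sum_{f\in\cC}e^{-\beta|f|}=\frac{t}{\kappa}\Big((1+\kappa z)^{|S_d|}-1\Big)\prod_{i<d}\big(\kappa z|S_i|\big).
\end{equation}

Take $z=e^{\lambda^*/Q}-1$, where $\lambda^*=K+C_1K_0$ and $C_1\geq1$ is a constant to be chosen. As $z\geq K/Q$, the product in (\ref{gf}) is at least $e^{-O(K_0)}$, by (\ref{Si}). Lemma~\ref{marker_lem}(b) gives $t\geq e^{-\tau-O(\LL)}$. Neither implied constant depends on $C_1$. Since $\varepsilon=o(K_0/K)$, we also have $\kappa|S_d|/Q\geq1-K_0/(8K)$. Using $1+\kappa z\geq(1+z)^\kappa$, we get
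$$|S_d|\log(1+\kappa z)\geq\lambda^*\Big(1-\frac{K_0}{8K}\Big)\geq\tau+\frac78C_1K_0.$$
Thus (\ref{gf}) is at least $1$ for a suitable $C_1$. By (\ref{kraft}), $R(\cF)\leq\log(Qz)$, and hence $\lambda\leq\lambda^*=\tau+O(\Lambda)$.

Finally, if $s>T/2$, then monotonicity and the case just proved give
$$\lambda\leq e^{R(T+s,T)}\leq e^{R(T+\lfloor T/2\rfloor,T)}=O(\Lambda).$$
This completes the proof.
\end{pf}

We can now read off the estimates announced in Section~\ref{intro}.

\begin{corollary}\label{main_cor}
As $T\to\infty$, the following statements hold:

(a) $R(T+s,T)\sim q^{-s}\log T+\LL$, uniformly for $0\leq s\leq T$;

(b) $R(T+\lfloor T^\alpha\rfloor,T)=\LL+\log(1-\alpha)+o(1)$ for each fixed $0<\alpha<1$;

(c) $R(2T,T)=\LL-\LLL+O(1)$.
\end{corollary}
\begin{pf}
Put $y=\lambda/Q$. Since $e^y/(1+y)\leq(e^y-1)/y\leq e^y$, we have
$$\log\lambda+y-\log(1+y)\leq R(T+s,T)\leq\log\lambda+y.$$
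Theorem~\ref{main_thm} gives $\log\lambda\sim\LL$, so $R(T+s,T)\sim y+\LL$. If $Q\geq\log T$, then $y$ and $q^{-s}\log T$ are both bounded. Otherwise $\lambda\sim\tau\sim\log T$. This proves (a). In (b) and (c), $y\to0$. In (b), $\lambda\sim(1-\alpha)\log T$, while in (c), $\log\lambda=\log\Lambda+O(1)$.
\end{pf}

\section{Longer Forbidden Words\label{long}}

Beyond $\ell=2T$, the redundancy descends a staircase. To first order, it falls only during the first $\log_q\log T$ symbols after each multiple of $T$.

\begin{theorem}\label{long_thm}
As $T\to\infty$, uniformly for $m\geq2$ and $1\leq s\leq T$,
$$R(mT+s,T)\sim R^*,\quad\text{where}\quad R^*=\max\Big\{\frac{\LL}{m},\ \frac{\LL-s\log q}{m-1}\Big\}.$$
\end{theorem}

The proof uses two constructions, one suited to small $m$ and the other to large $m$.

\begin{lemma}\label{clock_lem}
For $m\geq2$ and $1\leq s\leq T$, we have $R(mT+s,T)\leq R^*+O(1+(\LLL)/m)$.
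\end{lemma}
\begin{pf}
Put
$$g=\lceil\log_q(\log T\cdot\LL)\rceil,\qquad k=\Big\lceil\max\Big\{\frac gm,\ \frac{g-s}{m-1}\Big\}\Big\rceil.$$
Then $1\leq k\leq g<b$ and $(m-1)k+\min\{k,s\}\geq g$. Let $\d$ be a de Bruijn sequence of order $g$. It has period $q^g$, and each word of length $g$ occurs once per period.

Write the blocks of a sequence as $u_iy_i$ with $|u_i|=k$, and call $\cdots u_0u_1\cdots$ its \emph{clock}. We require the clock to be a shift of $\d$. We require $y_i$ to be $1$-marked if $u_i$ starts at one of the positions $0,\ldots,k-1$ of $\d$ modulo $q^g$, and to be clean otherwise.

These conditions can be checked in windows of length $mT+s$. It suffices to check that the clock symbols of each window form a subword of $\d$, and that its first block is of the required kind, because consecutive windows share at least $g$ clock symbols. So the conditions define the set $\cZ$ of some $\cF\subseteq\S^{mT+s}$.

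Marked blocks occur with frequency $k/q^g$. By Lemma~\ref{marker_lem}(c), every run $0^a$ in a sequence of $\cZ$ starts at a position congruent to $k+1$ modulo $T$. Hence, $\cF$ is self-synchronizing. The other parts of that lemma give
$$R(\cF)\leq k\log q+O(\varepsilon)+O(kq^{-g}\log T)=k\log q+O(1).$$
Substituting the values of $k$ and $g$ proves the lemma.
\end{pf}

\begin{lemma}\label{label_lem}
Uniformly for $m\geq1$, we have $mR((m+1)T,T)\leq\LL+\LLL+O(1)$.
\end{lemma}
\begin{pf}
Put $N=mT$, and choose $K=q^g$ with $\log T\leq K<q\log T$. Let $\mu=10^{c-1}$, where $c$ is the least integer with $q^c\geq4N$, and put $D=N-c-g$. The \emph{label} of an occurrence of $\mu$ is the word of length $g$ that follows it, read as a residue modulo $K$. We impose three rules:
\begin{itemize}
\item an occurrence of $\mu$ starts in every interval of $D$ positions;
\item the label increases by $1$ from each occurrence to the next;
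\item occurrences with label $0$ start at multiples of $T$.
\end{itemize}
If a sequence breaks these rules, then a violation is visible in a subword of length at most $N$, and hence in a window of length $N+T$. So the rules define the set $\cZ$ of some $\cF\subseteq\S^{N+T}$. It is self-synchronizing, since the label $0$ must occur.

A \emph{packet} is a word that begins with $\mu$ and a label, has length in $I=[c+g,D]$, and contains $\mu$ only once. Concatenating packets creates no further occurrences of $\mu$. Fix a label and a length $n\in I$, and choose the other symbols uniformly. A second occurrence of $\mu$ has probability at most $(gK+N)q^{-c}\leq1/2$. So there are at least $q^n/(8qNK)$ packets with this label and length.

Put $\eta=1/\log K$. Let $\cC$ consist of the concatenations of $K$ packets, labeled $0,\ldots,K-1$ in order, such that the total length is a multiple of $T$ and the first $K-2$ packets each have length at least $(1-\eta)N$. This set is uniquely decipherable, and its concatenations lie in $\cX$.

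Since $c+g=o(\eta N)$, each of the first $K-2$ lengths can be chosen in at least $\eta N/2$ ways. Exactly $N^2/T$ pairs in $\{1,\ldots,N\}^2$ have a prescribed sum modulo $T$, and at most $4(c+g)N/T$ of them lie outside $I^2$. So the last two lengths can always be chosen in at least $N^2/(2T)$ ways. For $\delta>0$, it follows that
$$\sum_{f\in\cC}e^{-(\log q-\delta)|f|}\geq\frac1T\Big(\frac{\eta}{16qK}\Big)^Ke^{\delta N(1-\eta)(K-2)}.$$
The right side equals $1$ when
$$\delta N=\frac{K\log(16qK/\eta)+\log T}{(1-\eta)(K-2)}=\LL+\LLL+O(1).$$
By (\ref{kraft}), $mR(\cF)\leq\delta N$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{long_thm}]
Apply Lemma~\ref{trace_lem} with $P=N=mT$, and again with $P=(m-1)T$ and $N=P+s$. Together, these give
$$R(mT+s,T)\geq R^*-O((\LLL)/m).$$
As $R^*\geq(\LL)/m$, the right side is $(1-o(1))R^*$.

If $m\leq\sqrt{\LL}$, the matching upper bound is Lemma~\ref{clock_lem}. For larger $m$, Lemma~\ref{label_lem} gives
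$$R(mT+s,T)\leq R(mT,T)\leq(1+o(1))\frac{\LL}{m-1}\leq(1+o(1))R^*,$$
as required.
\end{pf}

We close with a comparison between PFT's and SFT's, in the spirit of \cite{MK1}. By Remark~\ref{period_rem} and the results above, for every $\ell\geq2T$ there is a PFT with forbidden words of length $\ell$ in which all periods are multiples of $T$, and which loses only $O((\LL)/\ell)$ of entropy per symbol. A routine entropy argument shows that this is impossible if words of that length are forbidden at all positions.

\begin{proposition}\label{sft_prop}
Let $\cY$ be a non-empty SFT with forbidden words of length $\ell\geq2$, in which all periods of periodic sequences are multiples of $T$. Then $\log q-h(\cY)\geq(\log T)/(\ell-1)$.
\end{proposition}
\begin{pf}
Present $\cY$ by its graph on words of length $\ell-1$. Take an irreducible component of entropy $h(\cY)$, and let $\x$ be distributed according to its measure of maximal entropy \cite{ML}. All cycle lengths are multiples of $T$, so there is a map $\theta$ from the vertices of the component to $\Z/T\Z$ that increases by $1$ along each edge.

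Cut $x_0x_1\cdots$ into words $W_1,W_2,\ldots$ of length $\ell-1$. Each $\theta(W_i)$ is uniform, and is determined by $\theta(W_1)$. Hence,
$$H(W_1,\ldots,W_n)\leq\log T+nH(W_1\mid\theta(W_1))\leq\log T+n\big((\ell-1)\log q-\log T\big).$$
Divide by $n(\ell-1)$ and let $n\to\infty$.
\end{pf}

In summary, for a fixed alphabet and large $T$, the cost of self-synchronization is determined to first order for every $\ell\geq T$. Once $\ell\geq2T$, a periodic description pays on the order of $\LL$ per $\ell$ symbols, where an SFT description must pay at least $\log T$. We have not determined the bounded term in Corollary~\ref{main_cor}(c), and we do not know whether it converges.

\end{document}
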